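\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\Large\textbf{Identifiability of independent axes from the distribution of form}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the perturbation model for $K$ landmarks in $D$ dimensions, every specimen is observed after its own unknown rigid motion. \citet{cd} study a version in which the $D$ coordinate axes are independent. We ask whether the inter-landmark distances determine the distribution of each of these hidden axes. Two nonparametric answers are proved, both up to the order and signs of the axes. If $K\ge 2D$, the axes are determined provided that at most one of them has an exactly Gaussian contrast; no moments or densities are needed. If the size has a finite exponential moment of some order $p>2$, four landmarks suffice in every dimension, provided that each axis spans at least three dimensions. Three landmarks do not suffice in either result. For independent non-Gaussian elliptical axes with unknown generators, it follows that the mean configuration is identifiable up to a finite group, rather than up to rotation. Consistent estimation of the axes, the mean form and the form difference is also considered.
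\end{abstract}

\section{Introduction}\label{sec1}

Landmark data are recorded in arbitrary position. In the perturbation model a specimen is a mean configuration plus an error, followed by a rigid motion which changes from one specimen to the next. What survives the motion is the form, that is, the table of inter-landmark distances. Equivalently, one observes
\begin{equation}\label{B}
 B=YY^T=\sum_{d=1}^D y_dy_d^T,
\end{equation}
where $Y$ is the centred configuration and its column $y_d$ holds the coordinates of the landmarks along the $d$th axis.

For Gaussian errors, \citet{lele} estimated the mean form from moments of the distances, and \citet{lm} studied identifiability through the maximal invariant. \citet{psb} analysed an estimator based on $B$ under strong isotropic Gaussian noise. \citet{cd} extended the moment method to elliptical errors with a known generator. They pointed out that, outside the Gaussian family, the assumption of uncorrelated axes splits into two models. In one, $Y$ is jointly elliptical. In the other, the $y_d$ are independent elliptical vectors. In both, their estimators recover the mean up to an arbitrary rotation.

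The second model, however, has a preferred frame, because rotating non-Gaussian axes destroys their independence. This suggests the question studied here. \emph{If the axes are independent, does the distribution of the form determine the distribution of each axis?}

When all specimens undergo the \emph{same} rotation, the answer follows from the theorem of \citet{darmois} and \citet{skit}, extended to vectors by \citet{go}. That theorem underlies independent component and independent vector analysis, see \citet{comon} and \citet{afpa}. It concerns linear forms with constant coefficients, whereas here the rotation varies and may depend on the specimen itself. Our question can also be read as one of unique factorisation, since the law of \eqref{B} is a convolution of laws on matrices of rank at most one. \citet{levy} proved that the Wishart law with one degree of freedom is indecomposable, and \citet{shanbhag} extended this result. But indecomposable factors need not be unique, as the noncentral Wishart law shows. We know of no earlier uniqueness theorem for \eqref{B} with arbitrary laws for the axes.

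We prove two. The first is of Darmois--Skitovich type: an axis which is not determined by the forms must be exactly Gaussian on a subspace of contrasts of dimension at least $K-2D+1$. The second states that under light tails an axis which is not determined must lie in a two-dimensional subspace, whatever the value of $D$. In both, the competing model is any model with independent axes.

Section \ref{sec2} sets up the model and two tools. Sections \ref{sec3} and \ref{sec4} prove the two uniqueness theorems, the second with the help of a result on complex zeros which is proved in the appendix. Section \ref{sec5} treats the mean form and the form difference. Section \ref{sec6} gives examples which show that the hypotheses are needed, and an explicit inversion formula for quadrilaterals.

\section{Preliminary results}\label{sec2}

\subsection{Perturbation model with independent axes}

Let $D\ge2$ and $k=K-1$. The observations are the $K\times D$ matrices
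\[
 X_i=(\mu+E_i)\Gamma_i+\mathbf 1_Kt_i^T,\qquad i=1,\dots,n,
\]
where the $E_i$ are independent copies of a random matrix with independent columns. The orthogonal matrices $\Gamma_i$ and the vectors $t_i$ are unknown, and may depend on the errors in any way. Let $H$ be a $k\times K$ matrix with $HH^T=I_k$ and $H\mathbf 1_K=0$, and put $Y_i=H(\mu+E_i)$. Then $B_i=HX_iX_i^TH^T=Y_iY_i^T$ is observable and is in one-to-one correspondence with the Euclidean distance matrix $\mathbf F(X_i)$. Dropping the index $i$ gives \eqref{B} with independent $y_1,\dots,y_D\in\R^k$. The columns of $H\mu$ are denoted by $\mu_d$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

The matrix $B$ sees neither the order nor the signs of the $y_d$, which leads to the following definition.

\begin{definition}
The \emph{axis law} $\nu_d$ is the law of $\pm y_d$, with an independent fair sign. The \emph{form law} $\cF(\nu_1,\dots,\nu_D)$ is the law of $B$. The axes are \emph{identifiable} if every list of symmetric laws $\nu'_1,\dots,\nu'_D$ with
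\begin{equation}\label{same}
 \cF(\nu_1,\dots,\nu_D)=\cF(\nu'_1,\dots,\nu'_D)
\end{equation}
is a permutation of $\nu_1,\dots,\nu_D$. A \emph{Gaussian contrast} of a symmetric law $\nu$ is a vector $u\ne0$ such that $u^Ty$ is centred normal, possibly with variance zero, when $y\sim\nu$. The \emph{span} of $\nu$ is the linear span of its support.
\end{definition}

\subsection{The quadratic transform}

For a symmetric law $\nu$ and a negative definite matrix $S$, put
\[
 L(S)=\int e^{y^TSy}\,d\nu(y),\qquad d\nu^S=\frac{e^{y^TSy}}{L(S)}\,d\nu,\qquad A(S)=\int yy^T\,d\nu^S(y).
\]
The tilted law $\nu^S$ has moments of all orders, and it tends to $\nu$ in total variation as $S\to0$. The function $L$ is positive and analytic. It is the Laplace transform of $yy^T$, so it determines $\nu$. Equation \eqref{same} says that $\prod L_d=\prod L'_d$. Hence a law which occurs in both lists can be \emph{cancelled}, and the shortened lists still have equal form laws.

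For a function $f$ of a symmetric matrix, $\partial_Vf$ is the derivative in the direction $V$, and $\nabla f$ is the symmetric matrix with $\partial_Vf=\tr(V\nabla f)$. Write $a\circ b=(ab^T+ba^T)/2$ and $\partial_{ab}=\partial_{a\circ b}$, so that $\partial_{ab}f=a^T(\nabla f)b$. The same notation, without conjugation, is used over $\C$. Then $A=\nabla\log L$, and
\begin{equation}\label{pde}
 \partial_{ab}\partial_{ce}L\quad\text{is symmetric in the four vectors }a,b,c,e,
\end{equation}
because it equals $\int(a^Ty)(b^Ty)(c^Ty)(e^Ty)\exp(y^TSy)\,d\nu$.

\subsection{Two auxiliary results}

The first tool is the algebra of double forms, see \citet{kulkarni}. In the complex exterior algebra on generators $\xi_1,\dots,\xi_k,\eta_1,\dots,\eta_k$, associate with a $k\times k$ matrix $C$ the element
\[
 \omega(C)=\sum_{i,j}c_{ij}\,\xi_i\eta_j .
\]
These elements have degree two, so they commute with each other.

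\begin{lemma}\label{lef}
Let $r=\rank C$. Multiplication by $\omega(C)$ is injective on elements of degree at most $r-1$. Also, $\omega(C)^2=0$ if and only if $r\le1$.
\end{lemma}

\begin{proof}
After linear changes of the $\xi$'s and of the $\eta$'s, $\omega(C)=\sum_{i\le r}\xi_i\eta_i$, which gives the last assertion. In the exterior algebra on these $2r$ generators, multiplication by $\omega(C)^{r-j}$ is a bijection from degree $j$ to degree $2r-j$ for $j\le r$. This is the linear Lefschetz theorem \citep[Proposition 1.2.30]{huy}, and it gives injectivity for $j\le r-1$. For a general element, expand in monomials in the other generators and apply this to each coefficient.
\end{proof}

The second tool adapts a familiar idea on ruled submanifolds: along a ruling, the motion of the neighbouring rulings obeys a Riccati equation. Compare the treatment of relative nullity in \citet{dt}.

\begin{lemma}\label{ric}
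Let $\rho$ be analytic on an open set of real, or of complex, symmetric matrices. Suppose that $\Delta=\nabla\rho$ has constant nonzero rank on $Z=\{\rho=0\}$. Let $S\in Z$, $\Delta(S)u=0$ and $S_\tau=S+\tau uu^T$.
\begin{enumerate}
\item There is a scalar $\alpha$ such that $\partial_{uu}\Delta=\alpha\Delta$ at $S$. For small $\tau$, the point $S_\tau$ lies in $Z$ and $\Delta(S_\tau)$ is a multiple of $\Delta(S)$.
\item Suppose that $\partial_{ua}\partial_{ub}\rho=\beta(\tau)\,a^T\Delta b$ at $S_\tau$, for all $a,b$ and all small $\tau$. Then $d\beta/d\tau=2\beta^2$, and so $\beta(\tau)=\beta(0)/(1-2\beta(0)\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $u$ to an analytic field $u(\cdot)$ on $Z$ near $S$, by projecting $u$ onto $\ker\Delta(\cdot)$ along a fixed complement of $\ker\Delta(S)$. Along any curve in $Z$,
\begin{equation}\label{move}
 \dot\Delta u+\Delta\dot u=0,\qquad\text{hence}\qquad u^T\dot\Delta u=0 .
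\end{equation}
Thus the linear form $V\mapsto\tr(V\partial_{uu}\Delta)=u^T(\partial_V\Delta)u$ vanishes on the tangent space $\{V:\tr V\Delta=0\}$, and $\partial_{uu}\Delta=\alpha\Delta$. The field $u(\cdot)u(\cdot)^T$ is tangent to $Z$, and along its integral curve $\dot\Delta=\alpha\Delta$. So the kernel, and with it $u(\cdot)$, is constant along that curve, which is therefore $S_\tau$.

For the second part it suffices to treat $\tau=0$. Choose $a$ with $a^T\Delta a\ne0$. The direction $V=u\circ a$ is tangent to $Z$. Take a curve in $Z$ through $S$ with velocity $V$, and let $W$ be its acceleration. Differentiating $\rho=0$ twice gives $\tr W\Delta=-\beta\,a^T\Delta a$. The hypothesis gives $\dot\Delta u=\beta\Delta a$, so $\Delta\dot u=-\beta\Delta a$. Differentiating the first equation in \eqref{move} and multiplying by $u^T$, we get
\[
 u^T\ddot\Delta u=-2u^T\dot\Delta\dot u=-2\beta\,a^T\Delta\dot u=2\beta^2\,a^T\Delta a .
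\]
On the other hand, by the chain rule,
\[
 u^T\ddot\Delta u=\partial_{uu}\partial_V^2\rho+\partial_W\partial_{uu}\rho
 =\Big(\frac{d\beta}{d\tau}+\alpha\beta\Big)a^T\Delta a+\alpha\tr W\Delta
 =\frac{d\beta}{d\tau}\,a^T\Delta a .\qedhere
\]
\end{proof}

\section{Identifiability of the axes under arbitrary tails}\label{sec3}

We first show that two different laws whose tilted second moments always differ by a matrix of low rank have a common Gaussian marginal.

\begin{lemma}\label{gauss}
Let $\nu\ne\nu'$ be symmetric laws, and let $r$ be the maximum of $\rank(A(S)-A'(S))$ over negative definite $S$. There is a subspace $U\subset\R^k$ of dimension $k-r$ such that, for every $u\in U$, the variable $u^Ty$ has the same centred normal law under $\nu$ and $\nu'$.
\end{lemma}

\begin{proof}
Put $\Delta=A-A'=\nabla\log(L/L')$. If $r=0$, then $L/L'$ is constant, and letting $S\to0$ gives $\nu=\nu'$. So $r\ge1$. By analyticity the rank equals $r$ on a dense open subset $\Omega$ of the negative definite cone.

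Fix $S\in\Omega$ and $u\in\ker\Delta(S)$. We apply Lemma \ref{ric} to $\rho=\log(L/L')-c$, with $c$ chosen so that $\rho(S)=0$. It gives $\Delta(S_\tau)u=0$ for small $\tau$. Since the rank is constant on the open set $\Omega$, the argument for \eqref{move} works in every direction, and so $\partial_{uu}\Delta=0$ at $S_\tau$. By \eqref{pde},
\[
 (\partial_{ua}\partial_{ub}-\partial_{uu}\partial_{ab})\log L=(u^TAu)(a^TAb)-(u^TAa)(u^TAb).
\]
Subtract the same identity for $L'$ and use $Au=A'u$. At $S_\tau$ this gives
\[
 \partial_{ua}\partial_{ub}\rho=\beta(\tau)\,a^T\Delta b,\qquad
 \beta(\tau)=u^TA(S_\tau)u=u^TA'(S_\tau)u .
\]
Now $\beta$ is the derivative of both $\log L(S_\tau)$ and $\log L'(S_\tau)$. By Lemma \ref{ric},
\[
 \frac{L(S_\tau)}{L(S)}=\frac{L'(S_\tau)}{L'(S)}=(1-2\beta(0)\tau)^{-1/2}.
\]
Thus $(u^Ty)^2$ is distributed as $\beta(0)\chi^2_1$ under both tilted laws. By symmetry, $u^Ty\sim\mathcal N(0,\beta(0))$ under both.

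Finally, take $S_j\to0$ in $\Omega$ such that $\ker\Delta(S_j)$ converges to a subspace $U$ of dimension $k-r$. Any $u\in U$ is a limit of vectors $u_j\in\ker\Delta(S_j)$. The law of $u_j^Ty$ under $\nu^{S_j}$ converges weakly to that of $u^Ty$ under $\nu$, and likewise for $\nu'$. A weak limit of centred normal laws is centred normal.
\end{proof}

\begin{theorem}\label{main1}
Assume \eqref{same} and $K\ge2D$. Suppose that a law $\nu$ occurs more often in the first list than in the second. Then there are a law $\nu'\ne\nu$ in the second list and a subspace $U\subset\R^k$ with
\[
 \dim U\ge K-2D+1
\]
such that, for every $u\in U$, the variable $u^Ty$ has the same centred normal law under $\nu$ and $\nu'$.
\end{theorem}

\begin{proof}
Cancel until the lists have no law in common. They then have a length $m$ with $1\le m\le D$, and we may take $\nu=\nu_1$. Weighting their common form law by $e^{\tr SB}$ and normalising shows that the tilted lists also have equal form laws.

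Since $\omega(y_dy_d^T)^2=0$, the element $\omega(B)^j/j!$ is the $j$th elementary symmetric function of the $\omega(y_dy_d^T)$. By independence, its expectation under the tilted laws is the $j$th elementary symmetric function of the $\omega(A_d(S))$. These functions therefore agree for the two lists. For an indeterminate $x$, this means
\begin{equation}\label{poly}
 \prod_{d=1}^m\big(x-\omega(A_d(S))\big)=\prod_{d=1}^m\big(x-\omega(A'_d(S))\big).
\end{equation}
Substituting $x=\omega(A_1(S))$ gives
\[
 \prod_{d=1}^m\omega\big(A_1(S)-A'_d(S)\big)=0 .
\]
Choose $S$ at which every $A_1-A'_d$ has its maximal rank; each of them does so on a dense open set. If all these ranks were at least $2m-1$, repeated use of Lemma \ref{lef} would show that the product is not zero, because a product of fewer than $m$ factors has degree at most $2m-2$. Hence some $A_1-A'_d$ has maximal rank at most $2D-2$. Apply Lemma \ref{gauss} to $\nu_1$ and $\nu'_d$, and note that $k-(2D-2)=K-2D+1$.
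\end{proof}

\begin{corollary}\label{cor1}
If $K\ge2D$ and at most one of $\nu_1,\dots,\nu_D$ has a Gaussian contrast, then the axes are identifiable.
\end{corollary}

\begin{proof}
After cancellation, every law left in the first list has a Gaussian contrast, so at most one is left. If one law were left in each list, the two would have equal transforms and could be cancelled.
\end{proof}

\begin{remark}
The fact behind \eqref{poly}, that expected minors of a sum of independent rank-one matrices depend only on the means of the summands, also underlies the mixed characteristic polynomial of \citet{mss}. For $m=2$, \eqref{poly} determines the $2\times2$ minors of $A_1-A_2$, just as the Gauss equation determines those of a second fundamental form in the Beez--Killing rigidity theorem, see \citet{dt}.
\end{remark}

\section{Identifiability from four landmarks in any dimension}\label{sec4}

Now assume that
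\begin{equation}\label{tail}
 E\exp(\|Y\|^p)<\infty\qquad\text{for some }p>2 .
\end{equation}
This is a condition on the form law, since $\|Y\|^2=\tr B$. It holds for bounded configurations. It also holds for Kotz errors, with generator proportional to $x^{N-1}\exp(-rx^s)$, whenever $s>1$. This includes the generator selected by \citet{cd} for the mouse vertebra data.

Under \eqref{same} and \eqref{tail}, every law in either list satisfies $\int\exp(\|y\|^p)\,d\nu<\infty$. Its transform $L$ is then an entire function on the complex symmetric matrices, and is positive on the real ones. We shall recognise the factors of $\prod L_d$ from their zeros, an idea used in blind deconvolution by \citet{lb}. Here equation \eqref{pde} allows a single small piece of the zero set to determine a whole factor.

\begin{lemma}\label{cauchy}
Let $L$ and $G$ be entire functions which both satisfy \eqref{pde}. Suppose that $L(S_0)=0$ and $r=\rank\nabla L(S_0)\ge2$. Let $Z$ be a small connected neighbourhood of $S_0$ in $\{L=0\}$.
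\begin{enumerate}
\item If $G$ and $\nabla G$ vanish on $Z$, then $G\equiv0$.
\item If $r\ge3$ and $G$ vanishes on $Z$, then $G$ is a constant multiple of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\sum_{i,j}\xi_i\eta_j\partial_{e_ie_j}$, where $e_i$ are the coordinate vectors, so that $\delta f=\omega(\nabla f)$. This operator obeys the Leibniz rule. By \eqref{pde} and the anticommutation of the $\xi_i$, we have $\delta^2L=\delta^2G=0$.

In the first part, suppose that $G\not\equiv0$. Then $G=gL^m$ near $S_0$, where $m\ge2$ and $g$ does not vanish identically on $Z$. Dividing $\delta^2G=0$ by $L^{m-2}$ and restricting to $Z$ gives $m(m-1)\,g\,\omega(\nabla L)^2=0$. This contradicts Lemma \ref{lef}.

In the second part write $G=gL$. On $Z$ we have $0=\delta^2G=2\omega(\nabla g)\omega(\nabla L)$, so $\nabla g=0$ there by Lemma \ref{lef}. Hence $g$ equals a constant $c$ on $Z$, and the first part applies to $G-cL=(g-c)L$.
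\end{proof}

The main difficulty is to show that a zero with $r\ge3$ exists. This is the content of the next result, which is proved in the appendix.

\begin{theorem}\label{zero}
Let $\nu$ be a symmetric law with $\int\exp(\|y\|^p)\,d\nu<\infty$ for some $p>2$, whose span has dimension at least three. Then there is a complex symmetric $S_0$ with $L(S_0)=0$ and $\rank\nabla L(S_0)\ge3$.
\end{theorem}

\begin{theorem}\label{main2}
Assume \eqref{same} and \eqref{tail}, with $K\ge4$ and $D$ arbitrary. Every law whose span has dimension at least three occurs equally often in the two lists.
\end{theorem}

\begin{proof}
Cancel until the lists have no law in common, and suppose that such a law is left, say $\nu_1$. Take $S_0$ from Theorem \ref{zero} and $Z$ as in Lemma \ref{cauchy}. The product of the remaining $L'_d$ vanishes on the connected complex manifold $Z$, so one factor $L'_d$ vanishes identically there. By Lemma \ref{cauchy}, $L'_d=cL_1$, and evaluation at $S=0$ gives $c=1$. Hence $\nu'_d=\nu_1$, a contradiction.
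\end{proof}

\begin{corollary}\label{cor2}
Assume \eqref{tail} and $K\ge4$. If at most one of $\nu_1,\dots,\nu_D$ has a span of dimension less than three, then the axes are identifiable.
\end{corollary}

\begin{proof}
Argue as for Corollary \ref{cor1}, using Theorem \ref{main2}.
\end{proof}

\begin{remark}
Theorem \ref{main2} also covers lists of unequal length, by padding with the point mass at zero. Thus the joint law of the six edges of a bounded random tetrahedron, with independent axes each spanning $\R^3$, determines the number of axes and all the axis laws.
\end{remark}

\section{Estimation of mean form and form difference}\label{sec5}

\subsection{Independent elliptical axes}

Suppose that each $y_d$ has an elliptical density, with characteristic function $\exp(i\mu_d^Tt)\,\phi_d(t^T\Sigma_dt)$ and $\Sigma_d$ positive definite. The independent model of \citet{cd} is the case of a common known $\phi_d$ and proportional $\Sigma_d$. Here all the $\mu_d$, $\Sigma_d$ and $\phi_d$ are unknown and unrelated.

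\begin{theorem}\label{ell}
Suppose either that $K\ge2D$ and at most one $y_d$ is Gaussian, or that $K\ge4$ and \eqref{tail} holds. Among models with independent elliptical axes, the form law determines the pairs $(\pm\mu_d,\ \text{law of }y_d-\mu_d)$ up to order. In particular it determines $H\mu$ up to the order and signs of its columns.
\end{theorem}

\begin{proof}
An axis law has characteristic function $\cos(m^Tt)\,\phi(t^T\Sigma t)$, with $m=\mu_d$. If $u$ is a Gaussian contrast, this function has no zero on the line through $u$, so $m^Tu=0$. Then $\phi$ is an exponential and the axis is Gaussian. Also, a law with a density spans $\R^k$. Hence Corollary \ref{cor1} or \ref{cor2} applies. It remains to show that
\begin{equation}\label{cf}
 \cos(m^Tt)\,\phi(t^T\Sigma t)=\cos(\tilde m^Tt)\,\tilde\phi(t^T\tilde\Sigma t),\qquad t\in\R^k,
\end{equation}
implies $\tilde m=\pm m$, for then the cosines can be cancelled.

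Since $k\ge3$, there is $t_0\ne0$ orthogonal to $m$ and $\tilde m$. Normalise the scale matrices so that $t_0^T\Sigma t_0=t_0^T\tilde\Sigma t_0=1$. Then $\tilde\phi=\phi$. If $\tilde m\ne\pm m$, choose $t_1$ such that $a=m^Tt_1$ and $\tilde a=\tilde m^Tt_1$ satisfy $a^2\ne\tilde a^2$. Adding a multiple of $t_0$, we may assume $t_0^T\Sigma t_1=0$. At $t=\lambda t_0+\varepsilon t_1$, equation \eqref{cf} becomes
\[
 \cos(a\varepsilon)\,\phi(\lambda^2+b\varepsilon^2)=\cos(\tilde a\varepsilon)\,\phi\big((\lambda+c\varepsilon)^2+\tilde b\varepsilon^2\big)
\]
for constants $b,\tilde b,c$. For small $\varepsilon\ne0$ this is a nonzero function of $\lambda$ which vanishes at infinity. It is symmetric about $0$ and about $-c\varepsilon$, and it cannot be periodic, so $c=0$.

With $R(\varepsilon)=\cos(a\varepsilon)/\cos(\tilde a\varepsilon)$, we now have $\phi(x+(\tilde b-b)\varepsilon^2)=R(\varepsilon)\phi(x)$ for $x\ge b\varepsilon^2$. Applying this twice, from a point $x>0$ with $\phi(x)\ne0$, gives $R(\varepsilon)^2=R(\sqrt2\,\varepsilon)$ for small $\varepsilon$. The terms in $\varepsilon^4$ of the logarithms give $a^4=\tilde a^4$, a contradiction.
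\end{proof}

\subsection{Consistent estimation without a generator}

Return to arbitrary independent axes, with $E\|Y\|<\infty$ and $Ey_d=\mu_d$. For a list $\boldsymbol\nu=(\nu_1,\dots,\nu_D)$ let $Q(\boldsymbol\nu)$ be the law of $B^{1/2}$, and let $Q_n$ be the empirical law of $B_1^{1/2},\dots,B_n^{1/2}$. Let $W_1$ be the Wasserstein distance of order one. Enumerate the lists of finitely supported symmetric laws with rational atoms and weights. Define $\hat{\boldsymbol\nu}$ as the first such list for which $W_1(Q(\cdot),Q_n)$ is within $1/n$ of its infimum over these lists.

To pass from $\nu_d$ to $\mu_d$ some control of signs is needed, since $B$ is unchanged when $y_d$ is multiplied by a random sign. We use a known contrast $a$ such that each $a^Ty_d$ is almost surely positive or almost surely negative. For instance, it is enough that the vector joining two given landmarks stays in one open orthant of the hidden frame.

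\begin{theorem}\label{cons}
Assume $E\|Y\|<\infty$ and the hypotheses of Corollary \ref{cor1} or \ref{cor2}. Almost surely, after a reordering which may depend on $n$, we have $W_1(\hat\nu_d,\nu_d)\to0$ for every $d$. If a contrast $a$ as above is given, then
\[
 \hat\mu_d=\int\sgn(a^Ty)\,y\,d\hat\nu_d(y)\longrightarrow\pm\mu_d ,
\]
and $\hat\mu=H^T(\hat\mu_1|\cdots|\hat\mu_D)$ satisfies $\mathbf F(\hat\mu)\to\mathbf F(\mu)$ almost surely.
\end{theorem}

\begin{proof}
Convergence in $W_1$ is equivalent to weak convergence together with uniform integrability of the norm \citep[Theorem 6.9]{villani}. Also,
\[
 \max_d\|y_d\|\le\|B^{1/2}\|=\|Y\|\le\sum_d\|y_d\| .
\]
By the upper bound $Q$ is continuous for $W_1$. The rational lists are dense, so
\[
 W_1(Q(\hat{\boldsymbol\nu}),Q(\boldsymbol\nu))\le2W_1(Q_n,Q(\boldsymbol\nu))+1/n\to0
\]
almost surely, by the strong law. By the lower bound the norm is then uniformly integrable under the laws $\hat\nu_d$, which are therefore relatively compact for $W_1$. Every limit list satisfies \eqref{same}, and so is a permutation of $\boldsymbol\nu$. The function $\sgn(a^Ty)y$ has norm at most $\|y\|$ and is continuous $\nu_d$-almost everywhere, and its $\nu_d$-integral is $\pm\mu_d$. Finally, distances are unaffected by translations and by the order and signs of the columns.
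\end{proof}

\begin{corollary}
Suppose that two populations satisfy all the assumptions of Theorem \ref{cons}, and that the second mean form has distinct landmarks. Then the ratios of corresponding estimated distances converge almost surely to the entries of the form difference matrix.
\end{corollary}

\section{Examples}\label{sec6}

\begin{example}[Gaussian axes]\label{exG}
Let $D=2$ and $y_d\sim\mathcal N(\mu_d,\Sigma)$, with $\mu_1,\mu_2$ linearly independent and $\Sigma$ positive definite. Rotating $Y$ through $\pi/4$ preserves both $B$ and the independence of the axes, but changes the means to $\mu'_1,\mu'_2=(\mu_1\pm\mu_2)/\sqrt2$. The common Gaussian contrasts of $\nu_1$ and $\nu'_d$ are those orthogonal to $\mu_1$ and $\mu_2$. They span a space of dimension $K-3$, so the bound in Theorem \ref{main1} is attained for $D=2$. For small $\Sigma$ we have $E\exp(\|Y\|^2)<\infty$, so Theorem \ref{main2} fails for $p=2$.
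\end{example}

\begin{example}[Triangles]\label{exT}
Let $K=3$, and let $s$ and $t$ be independent and uniform on $[1,2]$ and $[3,4]$. Both
\[
 Y=\begin{pmatrix}s&t\\ 1/s&-1/t\end{pmatrix}\qquad\text{and}\qquad
 Y'=\begin{pmatrix}s&t\\ -1/s&1/t\end{pmatrix}
\]
have independent columns, and both give the diagonal matrix $B$ with entries $s^2+t^2$ and $s^{-2}+t^{-2}$. The four axis laws are distinct and bounded, and each spans $\R^2$. None has a Gaussian contrast, since a bounded centred normal variable is zero. Common further columns may be appended, so three landmarks are insufficient for every $D\ge2$. Appending zero rows shows that, for every $K$, the dimension three in Theorem \ref{main2} cannot be lowered.
\end{example}

\begin{example}[Plane quadrilaterals]
Let $K=4$, $D=2$, $E\|Y\|^4<\infty$ and $A_d=Ey_dy_d^T$, and suppose that $A_1-A_2$ is nonsingular. Then the first two moments of $B$ already separate the second moments of the axes:
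\[
 \{A_1,A_2\}=\Big\{\tfrac12\big(EB\pm(\det G)^{1/2}G^{-1}\big)\Big\},\qquad G=\adj(EB)-2E\adj(B).
\]
Indeed, the adjugate of a $3\times3$ matrix is a quadratic map, so $\adj(P+R)=\adj P+\adj R+[P,R]$ with $[\cdot,\cdot]$ bilinear. The adjugate vanishes on matrices of rank one, so independence gives $E\adj B=[A_1,A_2]$. Hence $G=\adj(A_1-A_2)$, and the formula follows. The entries of $B$ and $\adj B=[y_1y_1^T,y_2y_2^T]$ have finite variances. By the delta method, replacing expectations by sample means gives $\sqrt n$-consistent and asymptotically normal estimators of $A_1$ and $A_2$.
\end{example}

\section{Conclusions}

\begin{enumerate}
\item Under the conditions of Corollary \ref{cor1} or \ref{cor2}, independent axes can be recovered from distances alone, although every specimen has its own unknown rotation.
\item In the independent elliptical model with $K\ge2D$, the rotational ambiguity of the mean is a Gaussian phenomenon, and the generator is determined by the forms.
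\item Four is the exact number of landmarks required in the plane, and also in every dimension under light tails.
\item For $D\ge3$ without a tail condition, we do not know whether $K\ge2D$ can be lowered to $K\ge4$ in Corollary \ref{cor1}. In three dimensions this leaves the cases $K=4$ and $K=5$ open.
\end{enumerate}

\appendix

\section{Zeros of the quadratic transform}

We prove Theorem \ref{zero}. Choose a real $3\times k$ contraction $P$ such that the law of $Py$ spans $\R^3$. Its transform is $T\mapsto L(P^TTP)$, with gradient $P(\nabla L)P^T$. So it suffices to treat the case where $k=3$ and $\nu$ spans $\R^3$, which is assumed from now on.

For linearly independent $u,w\in\C^3$, consider the four-dimensional space
\[
 \cV(u,w)=\{u\circ a+c\,ww^T:\ a\in\C^3,\ c\in\C\}.
\]

\begin{lemma}\label{flat}
$L$ does not vanish identically on any translate $S+\cV(u,w)$.
\end{lemma}

\begin{proof}
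Suppose that it does. The translate contains no real matrix, so the imaginary parts of the members of $\cV=\cV(u,w)$ do not fill the space of real symmetric matrices. Hence there is a real symmetric $R\ne0$ with $\operatorname{Im}\tr RV=0$ for all $V\in\cV$. Since $\cV$ is a complex space, $\tr RV=0$ for all $V\in\cV$.

Let $\theta\ne0$ satisfy $u^T\theta=w^T\theta=0$. The matrices $\theta\circ b$ with $u^Tb=0$ annihilate $\cV$, and by dimension they form its whole annihilator. So $R=\theta\circ b$ for such a $b$. The complex kernel $U$ of $R$ is spanned by $u$ if $R$ has rank two, and by $u,w$ if it has rank one. In both cases $U$ has a real basis $(a_l)$, it contains $u$, and $a\circ a'\in\cV$ for all $a,a'\in U$. Let $z$ be the real vector with entries $a_l^Ty$.

Let $q$ be a homogeneous polynomial of even degree $j$. Differentiating the identity $L=0$ on $S+\cV$ in $j$ directions of the form $u\circ a$ gives
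\[
 \int e^{iz^TTz}(u^Ty)^jq(y)\,e^{y^TSy}\,d\nu=0
\]
for every real symmetric $T$. By uniqueness of Fourier transforms, the finite complex measure $(u^Ty)^jq(y)e^{y^TSy}d\nu$ annihilates every bounded measurable function of $zz^T$. One such function equals $(u^Ty)^{-j}$ where $|u^Ty|>\varepsilon$, and zero elsewhere. Therefore
\[
 \int_{|u^Ty|>\varepsilon}q(y)\,e^{y^TSy}\,d\nu=0 .
\]
Take $q=(-y^TSy)^l/l!$ and sum over $l\ge0$, using dominated convergence. We obtain $\nu(|u^Ty|>\varepsilon)=0$ for every $\varepsilon>0$, which is impossible because $\nu$ spans $\R^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}]
Suppose that $\rank\nabla L\le2$ at every zero of $L$.

\smallskip
\emph{Step 1. There are zeros.} Choose a real $a$ such that $(a^Ty)^2$ is not almost surely constant. The function $\tau\mapsto L(\tau aa^T)$ is entire of order at most $p/(p-2)$, because $|\tau|(a^Ty)^2\le\|y\|^p+C|\tau|^{p/(p-2)}$. If it had no zeros, it would be the exponential of a polynomial, by Hadamard's theorem. Marcinkiewicz's theorem states that a characteristic function of this form belongs to a normal or a degenerate law \citep[Chapter 7]{lukacs}. Neither is possible for $(a^Ty)^2$.

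Near a regular point of the zero set we can write $L=\rho^m$, where $m\ge1$, $\rho$ is holomorphic and $\Delta=\nabla\rho\ne0$. After moving the point, $\Delta$ has constant rank $r$ on a connected open piece $Z$ of $\{\rho=0\}$. By \eqref{pde},
\begin{equation}\label{pde2}
 \rho\,\partial_{ab}\partial_{ce}\rho+(m-1)\,\partial_{ab}\rho\,\partial_{ce}\rho
 \quad\text{is symmetric in }a,b,c,e.
\end{equation}
If $m\ge2$, this forces the $2\times2$ minors of $\Delta$ to vanish on $Z$. So either $r=1$, or $r=2$ and $\rho=L$.

\smallskip
\emph{Step 2. The Riccati coefficient vanishes.} Let $S\in Z$ and $\Delta(S)u=0$, and let $\alpha$ be as in Lemma \ref{ric}. Equate the values of \eqref{pde2} at $(u,a,u,b)$ and $(u,u,a,b)$, and differentiate at $S$ in a direction $V$ with $\tr V\Delta(S)=1$. The result is
\[
 \partial_{ua}\partial_{ub}\rho=\partial_{uu}\partial_{ab}\rho+(m-1)(\partial_V\partial_{uu}\rho)\,\partial_{ab}\rho=m\alpha\,a^T\Delta b .
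\]
The same holds at each $S_\tau$, so Lemma \ref{ric} applies with $\beta=m\alpha$. For small $\tau$, the entire function $f(\tau)=\partial_V^mL(S_\tau)$ equals $m!\,(\tr V\Delta(S_\tau))^m$, so $df/d\tau=\beta f$. Hence $f(\tau)=m!\,(1-2\beta(0)\tau)^{-1/2}$, which is entire only if $\beta(0)=0$. Thus, at every point of $Z$,
\begin{equation}\label{van}
 \partial_{uu}\Delta=0,\qquad\partial_{ua}\partial_{ub}\rho=0\qquad(u\in\ker\Delta,\ a,b\in\C^3).
\end{equation}

\emph{Step 3. The case $r=1$.} At a point of $Z$, fix $a\notin\ker\Delta$. Every tangent vector is the sum of some $u\circ a$ and a combination of matrices $ww^T$, with $u,w\in\ker\Delta$. By \eqref{van} the Hessian of $\rho$ vanishes on the tangent space. So $\partial_V\Delta$ is proportional to $\Delta$ for tangent $V$, and the direction of $\Delta$ is constant on $Z$. Then $Z$ is open in a hyperplane, on which $L$ vanishes identically. This hyperplane contains a translate of $\cV(u,w)$ for any basis $u,w$ of $\ker\Delta$, contrary to Lemma \ref{flat}.

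\smallskip
\emph{Step 4. The case $r=2$: vanishing moments.} Now $\rho=L$. Let $u=u(S)$ span $\ker\Delta(S)$, normalised locally so that one fixed coordinate equals one. For $V$ tangent to $Z$, let $\dot u_V$ be the derivative of $u(\cdot)$ in the direction $V$. That coordinate of $\dot u_V$ is zero.

If $V=u\circ a$, then $(\partial_V\Delta)u=0$ by \eqref{van}. So $\Delta\dot u_V=0$ by \eqref{move}, and $\dot u_V=0$ by the normalisation. Hence the integral curves of the tangent field $u(\cdot)\circ a$ are straight lines, and $L(S+u(S)\circ a)=0$ for all $a\in\C^3$. Differentiating in $a$, we get
\begin{equation}\label{mom}
 \int(u(S)^Ty)^jq(y)\,e^{y^TSy}\,d\nu=0\qquad(S\in Z)
\end{equation}
for every homogeneous polynomial $q$ of degree $j\ge0$.

Shrinking $Z$, assume that the map $S\mapsto u(S)$ has constant rank $s\in\{0,1,2\}$. If $s=0$, then $u$ is constant. The function $G=\partial_{uu}L$ satisfies \eqref{pde}, and by \eqref{van} it vanishes on $Z$ together with its gradient. Lemma \ref{cauchy} gives $G\equiv0$. Then $\int|u^Ty|^4d\nu=\partial_{\bar u\bar u}G(0)=0$, which is impossible. So $s\ge1$.

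\smallskip
\emph{Step 5. The case $r=2$: a functional on power series.} Fix $S\in Z$. For $q$ homogeneous of degree $j$, put $\psi(q)=0$ if $j\le1$, and
\[
 \psi(q)=\frac1{(j-2)!}\int(u^Ty)^{j-2}q(y)\,e^{y^TSy}\,d\nu\qquad\text{if }j\ge2 .
\]
In particular $\psi\big((a^Ty)(b^Ty)\big)=a^T\Delta b$. The inequality $x^l/l!\le\varepsilon^le^{x/\varepsilon}$, with $x=\|u\|\|y\|^2$ and $l=j-2$, gives
\[
 |\psi(q)|\le C_\varepsilon\,\varepsilon^j\max_{\|y\|=1}|q(y)|
\]
for every $\varepsilon>0$. So $\psi$ extends, by absolutely convergent termwise summation, to the ring of power series in $y$ which converge near the origin.

By \eqref{mom}, $\psi((u^Ty)q)=0$ for every homogeneous $q$. Differentiating \eqref{mom} in a tangent direction $V$ and dividing by $j!$ gives
\[
 \psi\big((\dot u_V^Ty+y^TVy)\,q\big)=0 .
\]
Thus $\psi$ vanishes on the ideal $J$ generated by $u^Ty$ and the polynomials $\dot u_V^Ty+y^TVy$, for $V$ tangent at $S$.

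If $s=2$, the linear parts of these generators span all linear forms. By the inverse function theorem $J$ is then the maximal ideal, so $\Delta=0$, which is false.

Let $s=1$, and let $w$ span the image of $V\mapsto\dot u_V$. Take linear coordinates $x_1$, $x_2=w^Ty$ and $x_3=u^Ty$. The ideal $J$ contains $x_3$ and a polynomial with lowest term $x_2$. By the implicit function theorem, $x_2\equiv x_1^2g(x_1)$ modulo $J$, for some convergent series $g$. The kernel of $V\mapsto\dot u_V$ has dimension four and contains all $u\circ a$. So it is spanned by these and one matrix $V_0\ne0$ with
\[
 y^TV_0y=c_1x_1^2+c_2x_1x_2+c_3x_2^2\in J .
\]
Modulo $J$, this polynomial is a unit times $x_1^2$ if $c_1\ne0$, and a unit times $x_1x_2$ if $c_1=0\ne c_2$. In either case $x_1x_2$, $x_2^2$ and $x_2x_3$ all lie in $J$. This gives $\Delta w=0$, contrary to $r=2$. Hence $c_1=c_2=0$, and the kernel of $V\mapsto\dot u_V$ is $\cV(u,w)$ at every point of $Z$.

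By the constant rank theorem, the image of $u(\cdot)$ is locally a smooth curve, whose tangent line at $u$ is spanned by $w$. Along a fibre of $u(\cdot)$, both $u$ and this line are constant. The fibre thus has the constant tangent space $\cV(u,w)$, so it contains an open subset of a translate of that space. Then $L$ vanishes on the whole translate, contrary to Lemma \ref{flat}. All cases are excluded.
\end{proof}

\end{document}
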